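\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{indentfirst}
\theoremstyle{definition}
\newtheorem{property}{Property}[section]
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\title{The worst-case number of cuts in decomposition methods\\ for stochastic programming with quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gouvine solves the maintenance problem of the ROADEF 2020 challenge by generating cuts for $y \geq Q_k(Ax)$, where $x \in \{0,1\}^m$, $A$ is a nonnegative $n \times m$ matrix and $Q_k$ is the $k^\text{th}$ largest component. We determine how far better cuts can improve this method in the worst case.

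Allow every linear cut in $(x,y)$ that is valid for all binary $x$, and fix $\theta \in (0,1)$. For $2 \leq k = o(m)$ and $\log n = o(m)$, the worst-case number of cuts needed to prove a lower bound of $\theta$ times the optimum is
\[
\left(1 + \max_{z>1} \frac{(z^\theta-1)(z^{k-1}-1)}{z^k-1} + o(1)\right)^m .
\]
This rate is attained by generating each cut at a random perturbation of the incumbent.

Cuts that are tight at feasible solutions have a strictly worse rate for every fixed $k \geq 2$. For $k \geq 3$, Gouvine's rule can need $2^{m-o(m)}$ cuts to prove any positive bound. With perturbation, plain no-good cuts already come within $e^{1-k}$ of the optimal base.
\end{abstract}

\section{Introduction}

In the ROADEF 2020 challenge, maintenance interventions on a power grid are scheduled so as to limit a risk that is known through $n$ scenarios. The cost of each day involves the $k^\text{th}$ largest of these $n$ risks. This gives a non-convex constraint $y \geq Q_k(Ax)$ on the $m$ binary scheduling variables.

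Gouvine~\cite{gouvine} removes this constraint from the model and recovers it through cuts on $x$ and $y$. He starts from a no-good cut, strengthens it, and suggests that stronger general inequalities may exist. His convergence argument bounds the number of cuts by the number of binary points, $2^m$. On most challenge instances the method is stopped with a positive optimality gap, so the relevant quantity is the number of cuts needed to reach a given gap. We ask how small this number can be made, whatever the inequalities and the separation rule.

Cattaruzza et al.~\cite{cattaruzza} give other valid inequalities for the same problem. More generally, decomposition methods with binary master variables obtain finite convergence from cuts that are tight at the incumbent~\cite{laporte,zou}. Exponential lower bounds on exact formulations without additional variables are due to Jeroslow~\cite{jeroslow} and to Kaibel and Weltge~\cite{kaibel}. The closest polyhedral result concerns $n=k=2$, where $Q_2(Ax)$ is a linear function minus a ReLU. Tjandraatmadja et al.~\cite[Theorem 1]{tjandraatmadja} describe the convex hull of the graph of a ReLU over a box, with a family of up to $\lceil m/2 \rceil \binom{m}{\lceil m/2 \rceil}$ inequalities. These results count the inequalities of an exact description. We know of no earlier work that determines the number of cuts needed for a quantile when a gap is allowed.

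In this paper, we find the base of the exponential for every fixed relative gap, when $2 \leq k=o(m)$, $\log n = o(m)$, and cuts are valid on the whole cube as in~\cite{gouvine}. After stating the results in Section~\ref{sec:problem}, we prove the lower bounds in Section~\ref{sec:polyhedral}. In Section~\ref{sec:generation} we match them with two randomized rules, whose cuts need not be tight at the incumbent. Section~\ref{sec:numerical} gives numerical values of the rates.

Our proofs treat a cut as a lossy description of a solution, and they borrow from rate--distortion theory. The counting argument of Section~\ref{sec:polyhedral} is a form of the dual bound on a rate--distortion function~\cite{berger}, and Section~\ref{sec:generation} uses the method of types~\cite{csiszar}. The rate of no-good cuts turns out to be the capacity of the Z-channel~\cite{golomb}. Separating at a point other than the master's solution is also a known stabilization technique~\cite{benameur}.

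\section{Problem statement}
\label{sec:problem}

We identify a binary vector with its support. We write $a_i(S) = \sum_{j \in S} a_{ij}$, $t^+ = \max(t,0)$ and $H(t) = -t \ln t - (1-t)\ln(1-t)$.

An \emph{instance} consists of a matrix $A \in \mathbb{R}_+^{n \times m}$, a nonempty feasible set $\cX \subseteq \{0,1\}^m$ and a cost $c : \cX \to \mathbb{R}_+$, such as the mean risk. With $f(x) = Q_k(Ax)$, the goal is to minimize $c(x) + f(x)$ over $\cX$.

A \emph{cut} is an inequality $y \geq g(x)$, where $g$ is affine and $g \leq f$ on $\{0,1\}^m$. It is \emph{tight} at $x$ if $g(x) = f(x)$. A set $\mathcal{G}$ of cuts defines the master problem
\begin{equation}
\label{eqn-master}
\min \left\{ c(x) + y \;:\; x \in \cX,\; y \geq 0,\; y \geq g(x) \text{ for all } g \in \mathcal{G} \right\}.
\end{equation}
We fix $\theta \in (0,1)$, which corresponds to a relative gap of $1-\theta$. The set $\mathcal{G}$ \emph{certifies} $\theta$ if the value of \eqref{eqn-master} is at least $\theta$ times the optimum. A cut \emph{covers} $x$ if $g(x) \geq \theta f(x)$.

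A constraint generation method solves \eqref{eqn-master} and obtains an incumbent $(\widetilde{x},\widetilde{y})$. If $\widetilde{y} \geq \theta f(\widetilde{x})$, it stops: $\theta$ is certified and $\widetilde{x}$ is within a factor $1/\theta$ of the optimum. Otherwise it adds a cut and repeats.

Two families are used in~\cite[Section 5]{gouvine}. The no-good cut of a set $S$ of columns is
\begin{equation}
\label{eqn-nogood}
y \geq f(S)\left(1 - \abs{S \setminus x}\right).
\end{equation}
For a set $\cP$ of at least $k$ rows and $\beta \in [0,1]^m$, the stronger cut is
\begin{equation}
\label{eqn-subset}
y \geq \min_{i \in \cP} \sum_j a_{ij}\beta_j + \sum_j \min_{i \in \cP}(a_{ij})(1-\beta_j)x_j - \sum_j \max_{i \in \cP}(a_{ij})\beta_j(1-x_j).
\end{equation}
\emph{Gouvine's rule} adds \eqref{eqn-subset} with $\beta = \widetilde{x}$, taking for $\cP$ the $k$ largest rows at $\widetilde{x}$.

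For $k \geq 2$ and $z > 1$, define
\begin{gather*}
B_k(\theta,z) = 1 + \frac{(z^\theta-1)(z^{k-1}-1)}{z^k-1}, \qquad B_k(\theta) = \max_{z>1} B_k(\theta,z), \\
B_\infty(\theta) = 1 + \max_{z>1} \frac{z^\theta-1}{z} = 1 + \theta(1-\theta)^{(1-\theta)/\theta}.
\end{gather*}
The first maximum exists because $B_k(\theta,z)$ exceeds $1$ and tends to $1$ at both ends of the interval. As a maximum of convex functions of $\theta$, $B_k$ is continuous on $(0,1)$. The second maximum is reached at $z = (1-\theta)^{-1/\theta} \geq e$. Since $\frac{1-z^{1-k}}{z} \leq \frac{z^{k-1}-1}{z^k-1} < \frac1z$, we have
\begin{equation}
\label{eqn-compare}
B_\infty(\theta) - e^{1-k} \leq B_k(\theta) < B_\infty(\theta) < 2 .
\end{equation}

Our main result is the following.

\begin{property}[Arbitrary cuts]
\label{prop-main}
Fix $\theta \in (0,1)$ and let $m \to \infty$ with $2 \leq k \leq n$, $k = o(m)$ and $\log n = o(m)$. In the worst case over instances, the smallest number of cuts that certify $\theta$ is
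\[
\left(B_k(\theta) + o(1)\right)^m .
\]
There is a randomized constraint generation method whose expected number of cuts meets this bound on every instance.
\end{property}

The usual requirement that each cut be exact at the incumbent is incompatible with this rate.

\begin{property}[Tight cuts]
\label{prop-tight}
Let $2 \leq k \leq n$ and $m = k\ell$ with $\ell \geq 2$. Allow only cuts that are tight at some point of $\cX$.
\begin{enumerate}
\item[(a)] Some instance needs at least $\left(2e^{-H((1-\theta)/k)}\right)^m / (\ell+1)^k$ cuts to certify $\theta$.
\item[(b)] For fixed $k$ and $\theta$ there is $\eta > 0$ such that, for all large $\ell$, some instance needs at least $(B_k(\theta)+\eta)^m$ cuts to certify $\theta$.
\end{enumerate}
\end{property}

The base in (a) tends to $2$ as $k$ grows, for every $\theta$. In contrast, $B_k(1/2) < 5/4$ for all $k$. Finally, we locate the cuts of~\cite{gouvine} on this scale.

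\begin{property}[Gouvine's cuts]
\label{prop-gouvine}
Let $3 \leq k \leq n$.
\begin{enumerate}
\item[(a)] For $m = 2\ell \geq 4$, there is an instance with positive optimum on which Gouvine's rule adds at least $2^m/(\ell+1)^2$ cuts before the value of the master becomes positive.
\item[(b)] Fix $\theta$ and let $k = o(m)$. If cuts may be chosen freely from \eqref{eqn-nogood} and \eqref{eqn-subset}, the worst-case number needed to certify $\theta$ is $(B_\infty(\theta)+o(1))^m$. The no-good cuts \eqref{eqn-nogood} alone attain this bound.
\end{enumerate}
\end{property}

The lower bounds assume that the master is solved exactly over the integers, and they hold even if the cuts are chosen in advance. They do use the fact that a cut is valid on the whole cube, and so ignores the constraints defining $\cX$. Property~\ref{prop-twodays} gives a weaker exponential bound without this restriction.

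\section{Polyhedral analysis}
\label{sec:polyhedral}

Let $m = d\ell$ and split the columns into $d$ blocks $J_1,\ldots,J_d$ of size $\ell$. Let $\cX_h$ be the set of binary vectors with exactly $h$ ones in each block.

In the \emph{block instance}, $d = k$, row $i \leq k$ of $A$ is the indicator vector of $J_i$, and any other rows are zero. Thus
\[
f(x) = \min_{1 \leq i \leq k} \abs{x \cap J_i}.
\]
We take $c = 0$ and $\cX = \cX_h$ with $h \geq 1$. In scheduling terms, each intervention is done either on a risky day or on a risk-free day, and $k$ resource constraints fix the workload of the risky day. All feasible solutions have value $h$. A set of cuts therefore certifies $\theta$ if and only if it covers every point of $\cX_h$.

We first bound all cuts of this instance by a simple family. For $\sigma \in [0,1]^m$ and an integer $\kappa \geq 2$, let
\[
L_\sigma^\kappa(x) = \sum_{j \in x} \sigma_j - (\kappa-1)\sum_{j \notin x} \sigma_j .
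\]

\begin{property}
\label{prop-domination}
For every cut $g$ of the block instance there is $\sigma \in [0,1]^m$ such that $k\,g(x) \leq L_\sigma^k(x)$ for all $x \in \{0,1\}^m$.
\end{property}

\begin{proof}
Write $g(x) = g_0 + \sum_j g_j x_j$. For each $i$, the maximum of $g(x) - \abs{x \cap J_i}$ over the cube is at most $0$:
\[
g_0 + \sum_{j \in J_i} (g_j-1)^+ + \sum_{j \notin J_i} g_j^+ \leq 0 .
\]
Summing over $i$ bounds $k g_0$, and gives
\[
k\,g(x) \leq \sum_j \left( k g_j x_j - (g_j-1)^+ - (k-1) g_j^+ \right).
\]
Let $\sigma_j = \min(1, g_j^+)$. We check that term $j$ is at most $\sigma_j(kx_j-k+1)$, which is term $j$ of $L_\sigma^k(x)$. If $0 \leq g_j \leq 1$, the two are equal. If $g_j < 0$, the term is $kg_jx_j \leq 0$. If $g_j > 1$, it is $1$ for $x_j=1$, and $1-kg_j \leq 1-k$ for $x_j = 0$.
\end{proof}

We say that $\sigma$ \emph{catches} $x$ if $L_\sigma^\kappa(x) \geq \theta \abs{x}$. The next statement is where the constant $B_\kappa(\theta)$ appears.

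\begin{property}
\label{prop-counting}
For all $d, \ell \geq 1$ and $\kappa \geq 2$, there is $h \in \{1,\ldots,\ell\}$ such that at least $B_\kappa(\theta)^m/(\ell+1)^d$ vectors $\sigma$ are needed to catch all points of $\cX_h$.
\end{property}

\begin{proof}
For $z > 1$, let
\[
\mu_0 = \frac{z-1}{z-z^{1-\kappa}}, \qquad \mu_1 = \frac{z^\theta(1-z^{1-\kappa})}{z-z^{1-\kappa}} .
\]
These numbers are positive and satisfy
\begin{equation}
\label{eqn-mu}
\mu_0 + \mu_1 z^{-\theta} = 1, \qquad \mu_0 z^{1-\kappa} + \mu_1 z^{1-\theta} = 1, \qquad \mu_0 + \mu_1 = B_\kappa(\theta,z).
\end{equation}
Give each binary vector the weight $\mu(x) = \prod_j \mu_{x_j}$. For every $\sigma \in [0,1]^m$,
\begin{equation}
\label{eqn-moment}
\sum_{x \in \{0,1\}^m} \mu(x)\, z^{L_\sigma^\kappa(x) - \theta\abs{x}} = \prod_j \left( \mu_0 z^{(1-\kappa)\sigma_j} + \mu_1 z^{\sigma_j-\theta} \right) \leq 1,
\end{equation}
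because each factor is convex in $\sigma_j$ and equals $1$ at $\sigma_j=0$ and at $\sigma_j = 1$. The points caught by $\sigma$ thus have total weight at most $1$.

By the binomial theorem, some $h \in \{0,\ldots,\ell\}$ satisfies
\begin{equation}
\label{eqn-weight}
\mu(\cX_h) = \left( \binom{\ell}{h} \mu_1^h \mu_0^{\ell-h} \right)^d \geq \frac{B_\kappa(\theta,z)^m}{(\ell+1)^d}.
\end{equation}
Take the best $z$. If $h \geq 1$, we are done. If $h = 0$, the claimed bound is at most $\mu_0^m < 1$, and it holds for any $h$.
\end{proof}

\begin{proof}[Proof of the lower bound in Property~\ref{prop-main}]
Let $\ell = \lfloor m/k \rfloor$. Use the block instance on $k\ell$ columns, with $h$ given by Property~\ref{prop-counting} for $d = \kappa = k$. Complete it with zero columns whose variables are fixed to $0$.

If a cut covers $x \in \cX_h$, then $k\,g(x) \geq \theta k h = \theta\abs{x}$, so its vector $\sigma$ from Property~\ref{prop-domination} catches $x$. Since $B_k(\theta) < 2$, the number of cuts is at least
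\[
\frac{B_k(\theta)^{k\ell}}{(\ell+1)^k} \geq \frac{B_k(\theta)^m}{(2m/k+2)^k}.
\]
The denominator is $e^{o(m)}$ when $k = o(m)$.
\end{proof}

This bound also applies to local cuts in a tree that branches on $x$. A cut valid on a face of the cube becomes valid everywhere once we subtract a large multiple of the number of violated fixings.

A tight cut has much less freedom, since its vector $\sigma$ is the point where it is tight.

\begin{proof}[Proof of Property~\ref{prop-tight}]
Use the block instance, and let $g$ be tight at $\widetilde{x} \in \cX_h$. Then $L_\sigma^k(\widetilde{x}) \geq kh = \abs{\widetilde{x}}$, which forces $\sigma = \widetilde{x}$.

(a) Take $h = \lfloor \ell/2 \rfloor$, so that $\abs{\cX_h} \geq 2^m/(\ell+1)^k$. For $x \in \cX_h$ we have $L_\sigma^k(x) = kh - k\abs{\widetilde{x} \setminus x}$. If $g$ covers $x$, then $\abs{\widetilde{x} \setminus x} \leq (1-\theta)h$, and the Hamming distance from $x$ to $\widetilde{x}$ is at most $(1-\theta)m/k$. As $(1-\theta)/k \leq 1/2$, a ball of this radius has at most $e^{mH((1-\theta)/k)}$ points.

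(b) Write $B = B_k(\theta)$, and take $z$, $\mu_0$, $\mu_1$ from the proof of Property~\ref{prop-counting} with $\kappa = k$. Let $\gamma = \mu_1/B$ and $h = \lfloor \gamma \ell \rfloor$. Then $kh = \gamma m + O(1)$ and $\abs{\cX_h} = e^{mH(\gamma) - o(m)}$.

Replace $\mu_1$ by a fixed $t>0$ in the equality in \eqref{eqn-moment}. All points of $\cX_h$ have weight $t^{kh}\mu_0^{m-kh}$, and $\sigma$ is binary with $kh$ ones. Hence $\sigma$ catches at most $e^{m\varphi(t)+O(1)}$ of these points, where
\[
\varphi(t) = \gamma \ln \frac{\mu_0 z^{1-k} + t z^{1-\theta}}{t} + (1-\gamma) \ln \frac{\mu_0 + t z^{-\theta}}{\mu_0}.
\]
By \eqref{eqn-mu}, $\varphi(\mu_1) = H(\gamma) - \ln B$, and
\[
\varphi'(\mu_1) = \frac{\mu_1 z^{1-\theta} + \mu_0 z^{-\theta} - 1}{B} = \frac{\mu_0 (z^{-\theta} - z^{1-k})}{B} > 0
\]
because $\theta < k-1$. A value of $t$ slightly below $\mu_1$ gives $H(\gamma) - \varphi(t) > \ln B$, as required.
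\end{proof}

The cuts \eqref{eqn-subset} have a different weakness. Their coefficients depend on the largest entry of each column, even when it lies in a scenario that does not determine the quantile.

\begin{proof}[Proof of the lower bounds in Property~\ref{prop-gouvine}]
Let $m = 2\ell$; for odd $m$, add a zero column whose variable is fixed to $0$. Take $d=2$, $c = 0$ and $\cX = \cX_h$. Rows $1$ and $2$ are the indicator vectors of $J_1$ and $J_2$. All entries of rows $3$ to $k$ equal $m$, and any other rows are zero. Then $f(x) = \min(\abs{x \cap J_1}, \abs{x \cap J_2})$.

If $\cP$ contains a zero row, the right-hand side of \eqref{eqn-subset} is never positive. Otherwise $\cP = \{1,\ldots,k\}$, and the right-hand side is
\[
g(x) = \min\Big( \sum_{j \in J_1} \beta_j, \sum_{j \in J_2} \beta_j \Big) - m \sum_{j \notin x} \beta_j \;\leq\; \frac12 L_\beta^{2m}(x).
\]

(a) Take $h = \lfloor \ell/2 \rfloor$. For $\beta = \widetilde{x} \in \cX_h$, we have $g(x) \leq h - m < 0$ at every other point of $\cX_h$. The master keeps the value $0$ until every point of $\cX_h$ has been an incumbent, and $\abs{\cX_h} \geq 2^m/(\ell+1)^2$.

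(b) Take $\kappa = 2m$ and $h$ from Property~\ref{prop-counting}. If a cut \eqref{eqn-subset} covers $x \in \cX_h$, then $\beta$ catches $x$. If a no-good cut covers $x$, then $S \subseteq x$ and $\abs{S} \geq 2f(S) \geq \theta\abs{x}$, so $\sigma = S$ catches $x$. At least $B_{2m}(\theta)^m/(\ell+1)^2$ cuts are needed, which is $(B_\infty(\theta)-o(1))^m$ by \eqref{eqn-compare}.
\end{proof}

In the instances above, an inequality that could use the resource constraints would simply state $y \geq h$. Such knowledge does not prevent exponential growth when there are two quantiles. In the next statement a cut is any affine inequality $y_t \geq g(x)$ that holds for all feasible schedules, where $y_t$ is the quantile of day $t$.

\begin{property}
\label{prop-twodays}
Fix $k \geq 2$ and let $m = k\ell$. There is a scheduling instance with $m$ one-day interventions, two days, $2k-1$ scenarios, no resource constraints and objective $y_1+y_2$, on which $k+1$ cuts certify $1/k$, while certifying any fixed $\theta \in (1/k,1)$ takes $2^{\Omega(m)}$ cuts.
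\end{property}

\begin{proof}
Let $x_j = 1$ if intervention $j$ is done on day $1$, and $x_j = 0$ if it is done on day $2$. On either day, an intervention of $J_i$ has risk $1$ in scenario $i$. On day $2$ it also has risk $1$ in the last $k-1$ scenarios. All other risks are zero. With $f$ as in the block instance, the two quantiles are $f(x)$ and $\max_i(\ell - \abs{x \cap J_i}) = \ell - f(x)$. The optimum is $\ell$.

The cuts $y_1 \geq \abs{x} - (k-1)\ell$ and $y_2 \geq \ell - \abs{x \cap J_i}$ are valid. Together with $y_1 \geq 0$ and $\abs{x} \geq kf(x)$, they give $y_1 + y_2 \geq y_1/k + y_2 \geq \ell/k$.

Now count $y_1 \geq 0$ as a cut. To certify $\theta$, every $x$ needs a cut on $y_1$ with $g(x) \geq f(x) - (1-\theta)\ell$. For $x \in \cX_h$, Property~\ref{prop-domination} then gives $L_\sigma^k(x) - \abs{x} \geq -(1-\theta)m$.

Relations \eqref{eqn-mu}--\eqref{eqn-weight} hold for every $z>1$, and also with $1$ in place of $\theta$. With these weights, one cut serves points of $\cX_h$ of total weight at most $z^{(1-\theta)m}$. Hence at least $\left(z^{\theta-1}B_k(1,z)\right)^m/(\ell+1)^k$ cuts are needed. As $z \to 1$, we have $\ln B_k(1,z) \sim (1-1/k)\ln z$. The base therefore exceeds $1$ for some $z$ whenever $\theta > 1/k$.
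\end{proof}

\section{Constraint generation method}
\label{sec:generation}

We now give methods that meet the lower bounds of Properties~\ref{prop-main} and~\ref{prop-gouvine}(b). A \emph{covering rule} associates with each $x$ such that $f(x) > 0$ a probability distribution $W_x$ on a finite indexed family of cuts. Every cut with $W_x(g) > 0$ must cover $x$. At an incumbent $x$ that fails the stopping test, the method adds a cut drawn from $W_x$. Such an incumbent has $f(x)>0$ and is covered by no earlier cut.

The number of iterations is controlled by
\[
K = \sum_g \max_x W_x(g),
\]
known in information theory as the Shtarkov sum~\cite{shtarkov}. It is small when different incumbents tend to draw the same cuts. The next statement is an online counterpart of the classical rounding of fractional covers~\cite{lovasz}.

\begin{property}
\label{prop-online}
A covering rule adds at most $(2m+3)K$ cuts in expectation, however each uncovered incumbent is chosen from the past of the process.
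\end{property}

In particular, the bound holds when cuts are added from a solver callback. It also applies separately to each timestep of a scheduling problem.

\begin{proof}
Let $\omega(g) = \max_x W_x(g)$, discard the cuts with $\omega(g)=0$, and define
\[
\Gamma(x,x') = \sum_g \frac{W_x(g)W_{x'}(g)}{\omega(g)} .
\]
The ratio $W_{x'}(g)/\omega(g)$ is at most $1$, and vanishes unless $g$ covers $x'$. So a cut drawn from $W_x$ covers $x'$ with probability at least $\Gamma(x,x')$. In particular $\Gamma \leq 1$.

Let $x^1, x^2, \ldots$ be the incumbents at which cuts are drawn. Let $\mathcal{U}_t$ be the set of binary points with $f>0$ that the first $t$ cuts leave uncovered, and let
\[
Z_t = \sum_{x \in \mathcal{U}_t} \exp\Big( \sum_{s \leq t} \Gamma(x^s,x) \Big).
\]
We keep $Z_t$ constant after the method stops. Since $(1-u)e^u \leq 1$, this is a nonnegative supermartingale, and $Z_0 \leq 2^m$.

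Suppose that at least $T$ cuts are drawn. By the Cauchy--Schwarz inequality,
\[
\sum_{s,t \leq T} \Gamma(x^s,x^t) = \sum_g \frac{\big(\sum_{t \leq T} W_{x^t}(g)\big)^2}{\omega(g)} \geq \frac{T^2}{K}.
\]
The diagonal terms sum to at most $T$, and $\Gamma$ is symmetric. Hence some $t \leq T$ satisfies $\sum_{s<t}\Gamma(x^s,x^t) \geq (T/K-1)/2$. As $x^t \in \mathcal{U}_{t-1}$, we get $Z_{t-1} \geq e^{(T/K-1)/2}$.

A nonnegative supermartingale ever reaches a level $\lambda$ with probability at most $Z_0/\lambda$. At least $T$ cuts are thus drawn with probability at most $2^m e^{(1-T/K)/2}$. The expected number of cuts is at most
\[
\int_0^\infty \min\left(1,\, 2^m e^{(1-T/K)/2}\right) dT = (2m\ln 2 + 3)K. \qedhere
\]
\end{proof}

Our first rule uses only no-good cuts. It drops a random part of the incumbent before writing the cut. The cut is then weaker at the incumbent, but it applies to many more solutions.

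\begin{algorithm}[ht]
\caption{No-good cut at a thinned incumbent}
\label{alg-thinning}
\begin{algorithmic}
\Require $f(x) > 0$ and $\theta + k/m < 1$
\State $\delta \gets k/m$, \quad $p \gets \theta + \delta$, \quad $r \gets \sqrt{(m/2)\ln(2\delta^{-k})}$
\Repeat
\State form $S$ by keeping each element of $x$ independently with probability $p$
\Until{$f(S) \geq \theta f(x)$ and $\abs{S} \leq p\abs{x} + r$}
\State \Return the cut \eqref{eqn-nogood} of $S$
\end{algorithmic}
\end{algorithm}

\begin{property}
\label{prop-thinning}
For fixed $\theta$, $k = o(m)$ and any $n \geq k$, Algorithm~\ref{alg-thinning} is a covering rule with $K \leq (B_\infty(\theta)+o(1))^m$. It makes at most $2(m/k)^k$ draws per cut in expectation.
\end{property}

\begin{proof}
Since $S \subseteq x$, the cut has value $f(S) \geq \theta f(x)$ at $x$.

We next bound the probability that a draw is accepted. For each of the $k$ largest rows $i$ at $x$, the ratio $a_i(S)/a_i(x)$ lies in $[0,1]$ and has mean $\theta+\delta$. It is therefore at least $\theta$ with probability at least $\delta$. These $k$ events are increasing in $S$. Harris's inequality~\cite{harris} states that, under a product measure, an intersection of increasing events has probability at least the product of their probabilities. Hence $f(S) \geq \theta f(x)$ with probability at least $\delta^k$. By Hoeffding's inequality~\cite{hoeffding}, $\abs{S} > p\abs{x}+r$ with probability at most $e^{-2r^2/m} = \delta^k/2$. So a draw is accepted with probability at least $\delta^k/2$.

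An accepted set satisfies $\abs{x} - \abs{S} \geq \abs{S}(1-p)/p - r/p$, and therefore
\[
W_x(S) \leq 2\delta^{-k} p^{\abs{S}}(1-p)^{\abs{x}-\abs{S}} \leq 2\delta^{-k}(1-p)^{-r/p} \left( p(1-p)^{(1-p)/p} \right)^{\abs{S}} .
\]
The last expression does not depend on $x$. Summing it over all $S$ gives
\[
K \leq 2\delta^{-k}(1-p)^{-r/p} B_\infty(p)^m .
\]
When $k = o(m)$, we have $\delta^{-k} = e^{o(m)}$, $r = o(m)$ and $p \to \theta$.
\end{proof}

With Property~\ref{prop-online}, this completes the proof of Property~\ref{prop-gouvine}.

To go from $B_\infty$ down to $B_k$, the set $S$ must also contain some columns outside the incumbent. We then need a cut that loses value gradually as elements of $S$ leave $x$, whatever the scale of each row.

\begin{property}
\label{prop-rescaled}
Let $\cP$ be a set of $k$ rows and $S$ a set of columns with $U = \min_{i \in \cP} a_i(S) > 0$. Then
\begin{equation}
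\label{eqn-rescaled}
y \geq U \left( 1 - \sum_{i \in \cP} \frac{a_i(S \setminus x)}{a_i(S)} \right)
\end{equation}
is a cut. Suppose further that $\cP$ consists of the $k$ largest rows at a point $x$, and that for some $p > (k-1)q \geq 0$,
\[
a_i(S \cap x) \geq p\,a_i(x) \quad \text{and} \quad a_i(S \setminus x) \leq q\,a_i(x) \qquad \text{for all } i \in \cP.
\]
Then the right-hand side of \eqref{eqn-rescaled} at $x$ is at least $(p-(k-1)q)f(x)$.
\end{property}

Inequality \eqref{eqn-rescaled} is Gouvine's box inequality~\cite[Property 4.1]{gouvine}, applied to the partial sums $a_i(S \cap x) \in [0,a_i(S)]$ instead of the full risks.

\begin{proof}
For each $i \in \cP$ and each binary $x$, the right-hand side is at most $U a_i(S \cap x)/a_i(S) \leq a_i(x)$. It is thus at most $\min_{i \in \cP} a_i(x) \leq f(x)$.

Under the further hypotheses, $a_i(S \setminus x) \leq \frac{q}{p}a_i(S \cap x)$. Each fraction in \eqref{eqn-rescaled} is then at most $\frac{q}{p+q}$. Let row $i_0$ attain $U$, so that $U \leq \frac{p+q}{p}a_{i_0}(S \cap x)$. The right-hand side equals
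\[
a_{i_0}(S \cap x) - U\sum_{i \in \cP \setminus \{i_0\}} \frac{a_i(S \setminus x)}{a_i(S)} \;\geq\; a_{i_0}(S \cap x)\left(1 - \frac{(k-1)q}{p}\right) \;\geq\; (p-(k-1)q)f(x). \qedhere
\]
\end{proof}

We will keep a fraction $p$ of the incumbent, and add $q$ new columns per column of the incumbent. The same pair $(p,q)$ has to serve all rows, although the density $\gamma$ of the incumbent may differ from one part of the matrix to another. For $\gamma \in [0,1]$, let $\pi_\gamma$ be the distribution on $\{0,1\}^2$ with
\[
\pi_\gamma(1,1) = p\gamma, \qquad \pi_\gamma(1,0) = (1-p)\gamma, \qquad \pi_\gamma(0,1) = \min\left(q\gamma,\, p(1-\gamma)\right).
\]
The first coordinate stands for membership in $x$, and the second for membership in $S$. Let $I(\gamma)$ be their mutual information, that is, the sum of the two marginal entropies minus the joint entropy.

\begin{property}
\label{prop-saddle}
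For $k \geq 2$ and $\theta \in (0,1)$, there are $p \in (0,1)$ and $q > 0$ such that $p - (k-1)q = \theta$ and $I(\gamma) \leq \ln B_k(\theta)$ for all $\gamma \in [0,1]$.
\end{property}

\begin{proof}
We first construct $p$ and $q$. For $u,v \in \{0,1\}$, let $M_{uv} = z^{v(ku-k+1)-\theta u}$, so that
\[
M = \begin{pmatrix} 1 & z^{1-k} \\ z^{-\theta} & z^{1-\theta} \end{pmatrix}, \qquad \det M > 0 .
\]
By \eqref{eqn-mu} with $\kappa = k$, we have $\mu^\top M = \mathbf{1}^\top$ and $B_k(\theta,z) = \mathbf{1}^\top M^{-1}\mathbf{1}$. The vector
\[
\nu = M^{-1}\mathbf{1} = \frac{1}{\det M}\left(z^{1-\theta} - z^{1-k},\; 1 - z^{-\theta}\right)^\top
\]
is positive. Take the best $z$ and write $B = B_k(\theta)$. Then $\pi^*(u,v) = \mu_u M_{uv} \nu_v/B$ is a probability distribution with marginals $\mu/B$ and $\nu/B$. The optimality of $z$ gives
\begin{equation}
\label{eqn-stationary}
0 = \frac{\partial B_k(\theta,z)}{\partial z} = -\mu^\top \frac{\partial M}{\partial z}\nu = -\frac{B}{z}\, \mathbb{E}_{\pi^*}\left[v(ku-k+1) - \theta u\right].
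\end{equation}
Set $\gamma^* = \mu_1/B$, $p = \pi^*(1,1)/\gamma^*$ and $q = \pi^*(0,1)/\gamma^*$. Equation \eqref{eqn-stationary} says both that $p-(k-1)q = \theta$ and that $\mathbb{E}_{\pi^*}[\ln M_{uv}] = 0$.

Let $\gamma_0 = p/(p+q)$. For $\gamma \geq \gamma_0$, $\pi_\gamma$ is a product distribution and $I(\gamma) = 0$. On $(0,\gamma_0]$, its four entries are positive and affine in $\gamma$. Since $\det M > 0$, the two coordinates are positively correlated under $\pi^*$. This means $p\gamma^* > (p+q)(\gamma^*)^2$, so $\gamma^* < \gamma_0$ and $\pi^* = \pi_{\gamma^*}$.

We next show that $\gamma^*$ is a stationary point of $I$. Let $\iota_\gamma(u,v)$ be the logarithm of the ratio of $\pi_\gamma(u,v)$ to the product of its marginals. On $(0,\gamma_0]$, with a left derivative at $\gamma_0$,
\[
I(\gamma) = \sum_{u,v} \pi_\gamma(u,v)\,\iota_\gamma(u,v), \qquad I'(\gamma) = \sum_{u,v} \frac{\partial \pi_\gamma(u,v)}{\partial \gamma}\,\iota_\gamma(u,v) = \frac{I(\gamma) - \iota_\gamma(0,0)}{\gamma}.
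\]
We have $\iota_{\gamma^*}(u,v) = \ln B + \ln M_{uv}$ and $M_{00} = 1$. Hence $I(\gamma^*) = \ln B$ and $I'(\gamma^*) = 0$. Also $\iota_{\gamma_0} = 0$, so $I'(\gamma_0) = 0$.

It remains to see that $\gamma^*$ is the maximum. Differentiating the three entropies twice gives
\[
\gamma I''(\gamma) = \frac{1+q}{1-(1+q)\gamma} - \frac{1}{1-\gamma} - \frac{p+q}{1-(p+q)\gamma}.
\]
Multiplying by $1-(1+q)\gamma = \pi_\gamma(0,0) > 0$, we find that $I''$ has the sign of
\[
1+q - \frac{1-(1+q)\gamma}{1-\gamma} - (p+q)\,\frac{1-(1+q)\gamma}{1-(p+q)\gamma}.
\]
Both fractions are strictly decreasing in $\gamma$, because $1+q$ exceeds both $1$ and $p+q$. So $I''$ changes sign at most once, from negative to positive. As $I'$ vanishes at $\gamma^*$ and at $\gamma_0$, it is positive on $(0,\gamma^*)$ and negative on $(\gamma^*,\gamma_0)$.
\end{proof}

We can now describe the second rule. Fix $k$ and $\varepsilon > 0$. Choose $\theta' \in (\theta,1)$ with $B_k(\theta') < B_k(\theta)+\varepsilon$, and take $p,q$ from Property~\ref{prop-saddle} applied to $\theta'$. Then choose $\delta \in (0,1)$ small enough that
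\begin{equation}
\label{eqn-delta}
p\,\frac{1-\delta}{1+\delta} - (k-1)\left(q(1+\delta)+\delta\right) \geq \theta .
\end{equation}
Algorithm~\ref{alg-perturbation} groups the columns that have similar entries in the $k$ relevant rows, and perturbs the incumbent inside each group.

\begin{algorithm}[ht]
\caption{Rescaled cut at a perturbed incumbent}
\label{alg-perturbation}
\begin{algorithmic}
\Require $f(x) > 0$
\State $\cP \gets$ the $k$ largest rows at $x$ \Comment All ties are broken by index
\For{$i \in \cP$}
\State $j_i \gets$ the column of $x$ with the largest $a_{ij}$, \quad $w_i \gets a_{ij_i}$
\State in row $i$, label column $j$ \emph{large} if $a_{ij} > w_i$, and \emph{small} if $a_{ij} \leq \delta w_i/m$
\State in row $i$, label every other column $j$ with the integer $\lfloor \log_{1+\delta}(w_i/a_{ij}) \rfloor$
\EndFor
\State group the columns into classes according to their $k$ labels, and set $S \gets \emptyset$
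\For{each class $C$}
\State $h_C \gets \abs{x \cap C}$, \quad $s_C \gets \lceil p h_C \rceil$, \quad $t_C \gets \lfloor \min(q h_C,\, p(\abs{C}-h_C)) \rfloor$
\State add to $S$ a uniformly random subset of $C \cap x$ of size $s_C$
\State add to $S$ a uniformly random subset of $C \setminus x$ of size $t_C$
\EndFor
\State \Return the cut \eqref{eqn-rescaled} of $(\cP,S)$
\end{algorithmic}
\end{algorithm}

\begin{property}
\label{prop-perturbation}
Fix $k \geq 2$, $\theta$ and $\varepsilon$. Algorithm~\ref{alg-perturbation} is a covering rule that uses polynomially many arithmetic operations per cut. For all large $m$, it satisfies $K \leq n^k(B_k(\theta)+\varepsilon)^m$.
\end{property}

\begin{proof}
The operation count is immediate. To see that the cut covers $x$, consider a row $i \in \cP$. A class labeled large in this row has $h_C = 0$ and contributes nothing to $S$. The small columns have total weight at most $\delta w_i \leq \delta a_i(x)$. In every other class, the entries of row $i$ are within a factor $1+\delta$ of each other. Summing over the classes gives
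\[
a_i(S \cap x) \geq p\,\frac{1-\delta}{1+\delta}\,a_i(x) > 0, \qquad a_i(S \setminus x) \leq \left(q(1+\delta)+\delta\right)a_i(x).
\]
Property~\ref{prop-rescaled} and \eqref{eqn-delta} show that $x$ is covered.

We now bound $K$. There are at most $D = O((\log m)^k)$ classes, and they are determined by $\cP$ and $(j_i)_{i \in \cP}$. Call $(\cP, (j_i), (h_C))$ the \emph{signature} of $x$. There are at most $n^k m^k (m+1)^D$ signatures.

Together, the points with a given signature can produce at most $\prod_C \binom{\abs{C}}{s_C+t_C}$ sets $S$. Each such point draws uniformly among $\prod_C \binom{h_C}{s_C}\binom{\abs{C}-h_C}{t_C}$ of them. Therefore
\[
K \leq \sum_{\text{signatures}} \prod_C R_C, \qquad R_C = \frac{\binom{\abs{C}}{s_C+t_C}}{\binom{h_C}{s_C}\binom{\abs{C}-h_C}{t_C}} .
\]
Fix a class and write $N = \abs{C}$. The standard bounds $e^{aH(b/a)}/(a+1) \leq \binom{a}{b} \leq e^{aH(b/a)}$ give $R_C \leq (N+1)^2 e^{N\widehat{I}}$. Here $\widehat{I}$ is the mutual information of the distribution $\widehat{\pi}$ with
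\[
\widehat{\pi}(1,1) = s_C/N, \qquad \widehat{\pi}(1,0) = (h_C-s_C)/N, \qquad \widehat{\pi}(0,1) = t_C/N.
\]
Its entries and marginals differ by at most $2/N$ from those of $\pi_\gamma$, where $\gamma = h_C/N$. On $[0,1]$, changing $t$ by at most $2/N$ changes $t \ln t$ by $O(\ln(N+1)/N)$. With Property~\ref{prop-saddle}, we obtain
\[
N\widehat{I} \leq N I(\gamma) + O(\ln(N+1)) \leq N \ln B_k(\theta') + O(\ln(m+1)).
\]
The class sizes sum to $m$, so $K \leq n^k (m+1)^{O(D)} B_k(\theta')^m$. The middle factor is $e^{o(m)}$, and $B_k(\theta') < B_k(\theta)+\varepsilon$.
\end{proof}

\begin{proof}[Proof of the upper bound in Property~\ref{prop-main}]
Let $\varepsilon > 0$ and choose $k_0$ with $e^{1-k_0} \leq \varepsilon$. If $k \leq k_0$, use Algorithm~\ref{alg-perturbation}; the factor $n^k$ is then $e^{o(m)}$. If $k > k_0$, use Algorithm~\ref{alg-thinning}; then $B_\infty(\theta) \leq B_k(\theta)+\varepsilon$ by \eqref{eqn-compare}. In both cases, Property~\ref{prop-online} bounds the expected number of cuts by $(B_k(\theta)+\varepsilon+o(1))^m$, uniformly over instances. Letting $\varepsilon$ tend to $0$ slowly enough gives the claim.
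\end{proof}

\section{Numerical values}
\label{sec:numerical}

Table~\ref{tab-rates} evaluates the bases obtained above. The value $k = 30$ corresponds to the 5\% quantile of 600 scenarios, the largest number of scenarios in the challenge~\cite{gouvine}. For this value, \eqref{eqn-compare} shows that the best possible base and the base of no-good cuts differ by less than $10^{-12}$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Gap & Best cuts & Best cuts & No-good cuts & Tight cuts, $k=30$ & Gouvine's rule \\
$1-\theta$ & $B_2(\theta)$ & $B_3(\theta)$ & $B_\infty(\theta)$ & (lower bound) & $k \geq 3$ \\
\hline
90\% & 1.030 & 1.036 & 1.039 & 1.748 & 2 \\
50\% & 1.207 & 1.240 & 1.250 & 1.837 & 2 \\
25\% & 1.420 & 1.464 & 1.472 & 1.906 & 2 \\
10\% & 1.659 & 1.693 & 1.697 & 1.956 & 2 \\
\hline
\end{tabular}
\end{center}
\caption{Base $b$ of the worst-case number of cuts $(b+o(1))^m$, rounded to three decimals.}
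\label{tab-rates}
\end{table}

These are asymptotic worst-case figures. The lower-order factors are large, especially for Algorithm~\ref{alg-perturbation}, and we have not run either rule on the challenge instances.

\section{Further work}

Some restriction on $k$ is necessary in Property~\ref{prop-main}. Take the block instance with $\ell = 2$, $h = 1$ and $k = m/2$. If two feasible points differ in at least two blocks, their sum is also the sum of two binary points that each have an empty block. No cut is then positive at both feasible points. A cut thus covers at most two of the $2^{m/2}$ feasible points, for any $\theta > 0$, whereas $B_\infty(1/2) < \sqrt{2}$. We do not know the rate when $k$ is proportional to $m$.

For tight cuts we have proved only lower bounds, and their exact rate remains open. Our bounds also say nothing about masters with additional variables, such as the compact model with one indicator per scenario. It would be useful to know how the rate decreases as a few such variables are allowed.

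\section{Conclusion}

We have determined the worst-case exponential rate of constraint generation for $y \geq Q_k(Ax)$ at every fixed relative gap, for $A \geq 0$, $2 \leq k = o(m)$, $\log n = o(m)$ and cuts valid on the whole cube. In this setting, stronger inequalities lower the base of the exponential by at most $e^{1-k}$ compared with well-chosen no-good cuts. The point at which the cut is generated matters much more. For $k \geq 3$, moving from Gouvine's rule to no-good cuts at random subsets of the incumbent lowers the base from $2$ to $1+\theta(1-\theta)^{(1-\theta)/\theta}$.

\end{document}
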